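# Information on the mastery scale in partial-mastery cognitive diagnostic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial-mastery cognitive diagnostic model (PM-CDM) scores each attribute from 0 to 1 and defines its item parameters at the ends of this scale. Under the Gaussian copula, no subject lies at either end. We ask how much the responses reveal about where the ends are, and whether a longer test reveals more.

For tests in which each attribute has a fixed share of pure items, we show that the information per subject on an endpoint is of order
$$m+E\,(D+J^{-1/2})^{-2}.$$
Here $J$ is the test length and $D$ is the distance from the mastery score to the endpoint. The count $m$ is the number of multi-attribute conjunctive items (for the lower end) or disjunctive items (for the upper end) that require the attribute. The second term stays bounded as $J$ grows if the copula variance is below $1/2$, and grows polynomially if it is above. More generally, we determine the local minimax rate of every linear functional of the item parameters, uniformly in sample size and test length. One estimator attains all these rates without knowing the copula parameters.

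## 1 Introduction

Cognitive diagnostic models (CDMs) explain item responses by binary skills. Standard examples are the conjunctive DINA model (Junker and Sijtsma, 2001), the disjunctive DINO model (Templin and Henson, 2006) and the saturated GDINA model (de la Torre, 2011). Shang et al. (2021) introduced PM-CDMs, in which each skill has a mastery score in $[0,1]$, and Cárdenas-Hurtado et al. (2025) studied additive versions. Wu et al. (2026) proposed conditions for local identifiability, modeled on those of Xu (2017) for binary skills.

Partial mastery changes the status of the item parameters. In a CDM, a guessing probability describes a class of subjects who are present in the population. In a PM-CDM it is an extrapolation to a score that nobody has, and all items requiring an attribute share this extrapolation. An error in locating the ends of the scale therefore affects all these items and every reported score. Identifiability theory does not say how large this common error is, or whether it averages out in a long test.

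Related work treats the latent scale differently. For binary responses with a nonlinear link, Cui and Xu (2026) remove the affine indeterminacy by normalization and show that the remaining ambiguity vanishes quickly with test length. In a PM-CDM the affine part carries the interpretation, so it has to be estimated. Spectral methods for grade-of-membership models fix the scale by assuming pure subjects (Chen and Gu, 2024), whom the Gaussian copula excludes. For admixture models, Nguyen (2015) gave upper and lower bounds on estimating the population polytope, which do not match in general.

The closest statistical problem is estimation of the endpoint of a distribution. For direct observations, the change of regime at tail exponent two is classical (Hall, 1982; Smith, 1985). Additive measurement errors are treated by Hall and Simar (2002) and Leng et al. (2019). Gupta et al. (2022) describe finite-sample location estimation through a smoothed Fisher information. In our setting the measurement error depends on the latent score and on an unbounded number of unknown item parameters, and the form of the items is a second source of information.

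We obtain matching upper and lower bounds that account for both sources. To our knowledge these are the first minimax rates for PM-CDMs. With $K$ attributes, at most $2K$ directions in the space of item parameters are poorly determined, and we find the order of the variance in each. The symmetry behind these directions also shows that a Jacobian rank reported by Wu et al. (2026) cannot be correct.

Section 2 specifies the model, and Section 3 describes the symmetry and collects tools. Section 4 states and proves the main results. Section 5 applies them to guessing, slipping and individual scores, and Section 6 discusses their scope.

## 2 Model Formulation

### 2.1 Partial-Mastery Cognitive Diagnostic Models

There are $J$ binary items and $K$ attributes. A known $Q$-matrix assigns to item $j$ a nonempty set $S_j$ of required attributes. The item is *pure* if $|S_j|=1$. A subject has mastery scores
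$$d_k=\Phi(z_k),\qquad \mathbf z\sim N(\boldsymbol\mu,\Sigma),\qquad \sigma_k^2:=\Sigma_{kk},$$
where $\Phi$ and $\phi$ denote the standard normal distribution function and density. Given $\mathbf d$, the responses $Y_1,\dots,Y_J$ are independent, with success probabilities
$$\theta_j(\mathbf d)=\sum_{\boldsymbol\alpha\in\{0,1\}^K}\theta_{j,\boldsymbol\alpha}\prod_{k=1}^K d_k^{\alpha_k}(1-d_k)^{1-\alpha_k}.$$
Thus $\theta_j$ is affine in each coordinate, and the array $\Theta=(\theta_{j,\boldsymbol\alpha})$ lists its values at the vertices of the cube. We observe $N$ independent subjects.

Each item has one of four known types, which may be mixed within a test:

- *saturated* (PM-GDINA): $\theta_j$ is any multi-affine function of $(d_k)_{k\in S_j}$;
- *additive*: $\theta_j$ is any affine function of $(d_k)_{k\in S_j}$;
- *conjunctive* (PM-DINA): $\theta_j=g_j+\delta_j\prod_{k\in S_j}d_k$;
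- *disjunctive* (PM-DINO): $\theta_j=g_j+\delta_j\{1-\prod_{k\in S_j}(1-d_k)\}$.

For a pure item, all four reduce to $g_j+\delta_jd_k$. The arrays allowed by $Q$ and the item types form a linear space $\mathcal L\subseteq\mathbb R^{J\times 2^K}$. We write $\Pi$ for the orthogonal projection onto $\mathcal L$, which acts item by item, and $\|\cdot\|$ for the Euclidean norm.

### 2.2 Parameter Space and Test Design

Fix $\eta>0$. Let $\Omega_\eta$ be the set of $\vartheta=(\Theta,\boldsymbol\mu,\Sigma)$ such that:

- $\Theta\in\mathcal L$, with all entries in $[\eta,1-\eta]$;
- each increment $\theta_{j,\boldsymbol\alpha+\mathbf e_k}-\theta_{j,\boldsymbol\alpha}$ that is not identically zero on $\mathcal L$ is at least $\eta$;
- $\|\boldsymbol\mu\|\le1/\eta$, and the eigenvalues of $\Sigma$ lie in $[\eta,1/\eta]$.

Our lower bound holds for every $Q$-matrix. The upper bound uses the following design condition.

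**Condition (D).** Each attribute has at least $\max(4,\eta J)$ pure items.

Throughout, $C$ denotes a positive constant that depends only on $K$ and $\eta$ and may change between occurrences. We write $a\asymp b$ if $a/C\le b\le Ca$. Constants $C_\gamma$ may also depend on an error probability $\gamma$. No constant depends on $N$ or $J$.

## 3 Preliminaries

### 3.1 Rescaling the Mastery Scores

An *endpoint* is a pair $(k,e)$ with $1\le k\le K$ and $e\in\{0,1\}$. For $u=(u_{ke})\in\mathbb R^{2K}$, define the map $T_u$ and the array $\Theta^u$ by
$$(T_u\mathbf d)_k=u_{k0}+(1-u_{k0}-u_{k1})d_k,\qquad \theta_j^u=\theta_j\circ T_u .$$
The map $T_u$ moves endpoint $(k,e)$ inward by $u_{ke}$. Items $\Theta^u$ with scores $\mathbf d$ give the same responses as items $\Theta$ with scores $T_u\mathbf d$. A rescaling can therefore be detected only because $T_u\mathbf d$ leaves the Gaussian copula family, or because $\Theta^u$ leaves $\mathcal L$.

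**Definition 1.** A non-pure conjunctive item $j$ *pins* the endpoints $(k,0)$ with $k\in S_j$. A non-pure disjunctive item $j$ pins the endpoints $(k,1)$ with $k\in S_j$. Let $m_{ke}$ be the number of items that pin $(k,e)$.

**Lemma 1.** *If $\vartheta\in\Omega_\eta$ and $u\in[0,1/2]^{2K}$, then $\|\Theta^u-\Pi\Theta^u\|^2\le C\sum_{k,e}m_{ke}u_{ke}^2$.*

*Proof.* Let $u(j)$ be $u$ with the coordinates pinned by item $j$ set to zero. Then $\theta_j^{u(j)}$ has the same type as $\theta_j$. This is clear for pure, saturated and additive items. In a non-pure conjunctive item each $d_k$ is multiplied by a constant, and in a non-pure disjunctive item each $1-d_k$ is. Row $j$ of $\Theta^u$ is therefore within $C\|u-u(j)\|$ of an allowed row. Square and sum over $j$. ∎

### 3.2 The Reduced Latent Class Parameterization

Example 1 of Wu et al. (2026) has three pure items for one attribute and two for another. It replaces the copula by twelve reduced class probabilities, treats these as free up to normalization, and reports a Jacobian of rank 21. This parameterization detects no rescaling.

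**Proposition 1.** *In that example, the Jacobian of the response probabilities with respect to the ten item parameters and twelve unnormalized class probabilities has rank at most 18.*

*Proof.* The twelve probabilities are the values of a linear functional $\Lambda$ on the basis $d_1^a(1-d_1)^{3-a}d_2^b(1-d_2)^{2-b}$ of the polynomials of bidegree at most $(3,2)$. The probability of a response pattern $\mathbf y$ is $\Lambda\{\prod_j\theta_j^{y_j}(1-\theta_j)^{1-y_j}\}$. For small $u$, it is unchanged when $\Theta$ is replaced by $\Theta^u$ and $\Lambda$ by $p\mapsto\Lambda(p\circ T_u^{-1})$. Differentiating in $u$ gives four kernel vectors, which are independent when the item slopes are nonzero. The rank bound extends to all points by continuity. ∎

Proposition 1 leaves a gap in the first step of their proof. It does not refute their theorems, in which the copula is imposed. We use none of those theorems, although we reuse their Gram matrix argument in Step 3.

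### 3.3 Hellinger Distance and Normal Tails

For finite measures, let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. We use three standard facts (see Tsybakov, 2009, Chapter 2, for the two-point method).

- **(H1)** $H$ is a metric and does not increase under a Markov kernel. Moreover, $H^2$ is subadditive under sums and mixtures of measures.
- **(H2)** Product Bernoulli laws with mean vectors $p,p'\in[\eta/2,1-\eta/2]^J$ satisfy $H\le C\|p-p'\|$. Hence two arrays with entries in this range and a common copula give response laws with $H\le C\|\Theta-\Theta'\|$.
- **(H3)** If $P,P'$ are probability measures with $H^2(P,P')\le a/N$ and $N\ge a$, then the two error probabilities of any test based on $N$ observations sum to at least $e^{-2a}/2$.

The Mills ratio bounds give $(\phi/\Phi)(x)\asymp1+|x|$ for $x\le0$. For all $x$, they give
$$(\phi/\Phi)(x)\le C(1+|x|),\qquad (1+|x|)\Phi(x)\Phi(-x)\le C\phi(x).\tag{3.1}$$

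Let $Z$ be standard normal. The $p$-quantile of $\Phi(\mu+\sigma Z)$ is $\xi(p)=\Phi(\mu+\sigma x)$, where $x=\Phi^{-1}(p)$. Suppose that $|\mu|\le1/\eta$, $\eta\le\sigma^2\le1/\eta$ and $1/N\le p\le Lp\le1/2$. Then
$$\xi(Lp)\le L^C\xi(p),\qquad \|\nabla_{(\mu,\sigma)}\log\xi(p)\|\le C\log N.\tag{3.2}$$
Indeed, $d\log\xi/d\log p=\sigma(\phi/\Phi)(\mu+\sigma x)/(\phi/\Phi)(x)\le C$. The gradient equals $(1,x)\,(\phi/\Phi)(\mu+\sigma x)$, and $x^2\le2\log N$.

## 4 Main Results

### 4.1 Main Theorem

Let $D_{k0}=d_k$ and $D_{k1}=1-d_k$, and let $\xi_{ke}$ be the quantile function of $D_{ke}$. Define
$$I_{ke}(t)=E\,(D_{ke}+t)^{-2},\qquad t_{ke}=J^{-1/2}+\xi_{ke}(1/N),\qquad r_{ke}=\frac1{\sqrt{N\{m_{ke}+I_{ke}(t_{ke})\}}}.$$
The resolution $t_{ke}$ adds the measurement error of one subject to the typical distance between the endpoint and the nearest subject. Since $J^{-1/2}\le t_{ke}\le2$,
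$$(2NJ)^{-1/2}\le r_{ke}\le3N^{-1/2}.\tag{4.1}$$
Put $B=\prod_{k,e}[0,r_{ke}]$. Every linear functional of the item parameters has the form $\langle w,\Theta\rangle$ with $w\in\mathcal L$. Set
$$R_\vartheta(w)=\frac{\|w\|}{\sqrt N}+\max_{u\in B}\,|\langle w,\Theta^u-\Theta\rangle| .$$

**Theorem 1.** *The local minimax rate for $\langle w,\Theta\rangle$ is $R_\vartheta(w)$, in the following sense.*

*(i) Assume (D). For each $\gamma\in(0,1)$ and $N\ge C_\gamma$, there is an estimator $\widehat\Theta$ such that, for all $\vartheta\in\Omega_\eta$ and $w\in\mathcal L$,*
$$P_\vartheta\big\{|\langle w,\widehat\Theta-\Theta\rangle|>C_\gamma R_\vartheta(w)\big\}\le\gamma .$$

*(ii) Let $Q$ be arbitrary and $N\ge C$. For each $\vartheta\in\Omega_\eta$ and $w\in\mathcal L$, there is $\vartheta'=(\Theta',\boldsymbol\mu,\Sigma)\in\Omega_{\eta/2}$ with $\|\Theta'-\Theta\|_\infty\le C/\sqrt N$ and $R_{\vartheta'}(w)\le CR_\vartheta(w)$ for which the following holds. Under at least one of $\vartheta$ and $\vartheta'$, any estimator of the functional errs by at least $R_\vartheta(w)/4$ with probability at least $1/C$.*

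The first term of $R_\vartheta(w)$ is the order of the least squares error when the mastery scores are observed. The second is the effect of misplacing each endpoint by $r_{ke}$. The lower bound holds even if $(\boldsymbol\mu,\Sigma)$ is known.

The proof has four steps. Step 1 gives preliminary estimates from four items at a time. Step 2 locates the endpoints through the tails of the copula. Step 3 locates them through the pinning items and assembles $\widehat\Theta$. Step 4 proves the lower bound.

We will use twice that, for each $M\ge1$,
$$\max_{|u_{ke}|\le Mr_{ke}}|\langle w,\Theta^u-\Theta\rangle|\le C(K,M)\max_{u\in B}|\langle w,\Theta^u-\Theta\rangle|.\tag{4.2}$$
This holds because $\langle w,\Theta^u-\Theta\rangle$ is a polynomial of degree at most $K$ in the $2K$ variables $u_{ke}/r_{ke}$, and all norms on the space of such polynomials are equivalent.

### 4.2 Step 1: A Submodel with Four Pure Items

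The next lemma uses the classical method of counting sign changes (Karlin and Studden, 1966).

**Lemma 2.** *Let $x(z)=g+\delta\Phi(\mu+\sigma z)$ with $\delta,\sigma>0$. The map from $(g,\delta,\mu,\sigma)$ to the first four moments of $x(Z)$ is injective, and its Jacobian is nonsingular everywhere.*

*Proof.* Let $x$ and $\tilde x$ correspond to distinct parameters, and put $h=x-\tilde x$. If only $g$ differs, then $h$ is a nonzero constant. Otherwise $\log(x'/\tilde x')$ is a nonzero polynomial of degree at most two, so $h$ has at most three zeros by Rolle's theorem.

Let $z_1,\dots,z_l$, with $0\le l\le3$, be the points where $h$ changes sign. Choose a polynomial $p$ with $p'(v)=\prod_i\{v-x(z_i)\}$. Since $x(z_i)=\tilde x(z_i)$, both $x(z)-x(z_i)$ and $\tilde x(z)-x(z_i)$ have the sign of $z-z_i$. Therefore
$$p(x(z))-p(\tilde x(z))=\int_{\tilde x(z)}^{x(z)}p'(v)\,dv$$
has the sign of $h(z)\prod_i(z-z_i)$, which is constant and nonzero outside a finite set. Thus $Ep(x(Z))\ne Ep(\tilde x(Z))$. As $\deg p\le4$, the map is injective.

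Now let $h$ be the derivative of $x$ in a nonzero parameter direction $(\dot g,\dot\delta,\dot\mu,\dot\sigma)$. Then
$$h'(z)=\phi(\mu+\sigma z)\{\dot\delta\sigma+\delta\dot\sigma-\delta\sigma(\mu+\sigma z)(\dot\mu+\dot\sigma z)\}.$$
The polynomial in braces vanishes identically only if $\dot\sigma=\dot\mu=\dot\delta=0$, in which case $h=\dot g\neq0$. So $h$ again has at most three zeros. With $p$ built from its sign changes as before, the directional derivative of $Ep(x(Z))$ is $E\{p'(x(Z))h(Z)\}\ne0$. ∎

Take four pure items of attribute $k$, numbered $1,\dots,4$. Write $\theta_j(\mathbf d)=\pi_j+\lambda_jU$, where $U$ is the standardized $d_k$ and $\lambda_j>0$. Then $\pi_j=EY_j$, and conditional independence gives
$$c_S:=E\prod_{j\in S}(Y_j-\pi_j)=E(U^{|S|})\prod_{j\in S}\lambda_j .$$
Hence $\lambda_1^2=c_{12}c_{13}/c_{23}$, and similarly for the other items. Next, $c_{123}$ and $c_{1234}$ give $EU^3$ and $EU^4$. The first four moments of each $\theta_j(\mathbf d)$ are therefore smooth functions of the sixteen response probabilities.

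By Lemma 2 and the inverse function theorem, $((g_j,\delta_j)_{j\le4},\mu_k,\sigma_k)$ is a locally Lipschitz function of these probabilities. It is thus Lipschitz on the compact set of probabilities allowed by $\Omega_\eta$.

Choose the allowed parameter whose probabilities are closest to the empirical frequencies in the first half of the sample. Do this for quadruples covering all pure items. We obtain estimates in the ranges prescribed by $\Omega_\eta$ such that, for every pure item $j$ of attribute $k$,
$$E\big\{|\tilde g_j-g_j|+|\tilde\delta_j-\delta_j|+|\tilde\mu_k-\mu_k|+|\tilde\sigma_k-\sigma_k|\big\}\le C/\sqrt N.\tag{4.3}$$

### 4.3 Step 2: From the Tails of the Copula to the Endpoints

For each attribute $k$, set aside one pure item $j_k$. Let $X_k$ be the proportion correct on its remaining pure items, of which there are at least $3\eta J/4$. Then
$$x_k:=E(X_k\mid\mathbf d)=\tau_{k0}+(\tau_{k1}-\tau_{k0})d_k,\qquad\tau_{k1}-\tau_{k0}\ge\eta .$$
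The number $\tau_{ke}$ is the position of endpoint $(k,e)$ on the scale of this subscore.

**Lemma 3.** *For $N\ge C_\gamma$, there are statistics $\hat\tau$ and $\tilde I$ such that, for every $\vartheta\in\Omega_\eta$, with probability at least $1-\gamma$,*
$$|\hat\tau-\tau_{ke}|\le\frac{C_\gamma}{\sqrt{NI_{ke}(t_{ke})}},\qquad \frac1{C_\gamma}\le\frac{\tilde I}{I_{ke}(t_{ke})}\le C_\gamma .$$

*Proof.* Replacing $Y_j$ by $1-Y_j$ and $d_k$ by $1-d_k$ exchanges the endpoints, so take $e=0$. Drop the index $k$. Let $n$ be the number of items in $X$, and put $\tau=\tau_{k0}$ and $\delta=\tau_{k1}-\tau_{k0}$. Sums over $j$ run over these $n$ items.

By (4.3), there is $M=M(\gamma)\ge1$ such that, with probability at least $1-\gamma/2$,
$$\Delta:=\frac1n\sum_j\big(|\tilde g_j-g_j|+|\tilde\delta_j-\delta_j|\big)+|\tilde\mu-\mu|+|\tilde\sigma-\sigma|\le\frac M{\sqrt N}.$$
Condition on a first half-sample for which this holds. Tildes denote quantities computed under the preliminary estimates.

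*Choice of resolution.* Let $L\ge1$ be a constant, to be chosen in terms of $\gamma$. Let $F$ be the law of $d$, and set
$$t=J^{-1/2}+\tilde\xi(L/N),\qquad I=E_F(d+t)^{-2},\qquad\tilde I=E_{\tilde F}(d+t)^{-2}.$$
For large $N$, (3.2) gives $1/2\le\tilde\xi(L/N)/\xi(L/N)\le2$, and hence $t_{k0}/2\le t\le2L^Ct_{k0}$. So $I$ and $I_{k0}(t_{k0})$ agree up to a factor $C_\gamma$. Both $F$ and $\tilde F$ give mass at least $L/N$ to $[0,2t]$, whence
$$\min(I,\tilde I)\ge L/(9Nt^2).\tag{4.4}$$
The laws $F$ and $\tilde F$ are images under $\Phi$ of normal laws, so $H(F,\tilde F)\le C\Delta$. The triangle inequality in $L^2$ and (4.4) now give
$$\big|\sqrt I-\sqrt{\tilde I}\big|\le H(F,\tilde F)/t\le CM\min(I,\tilde I)^{1/2}.\tag{4.5}$$
This proves the assertion about $\tilde I$.

*An estimating function.* Let
$$\ell(x)=t+\tfrac12\big(x+\sqrt{x^2+t^2}\big),\qquad\psi=1/\ell .$$
We have $\ell\ge t$, $0<\ell'<1$ and $0<\ell''\le1/(2t)$. Consequently,
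$$\frac1{1+|y|/t}\le\frac{\psi(x+y)}{\psi(x)}\le1+\frac{|y|}t,\qquad-\psi'=\ell'\psi^2,\qquad|\psi''|\le\frac{3\psi}{t^2}.\tag{4.6}$$
Also, $\psi(\delta'd)\asymp(d+t)^{-1}$ for all $\delta'\in[\eta,1]$.

Write $X-\tau=\delta d+\zeta$, where $E(\zeta^2\mid d)\le1/n\le Ct^2$. Put $\Psi(v)=E\psi(X-\tau-v)$. For $|v|\le t$,
$$E\psi(X-\tau-v)^2\le CI,\qquad\Psi'(v)\ge I/C.\tag{4.7}$$
The first bound follows from (4.6). For the second, $|\zeta|\le Ct$ with conditional probability at least $1/2$. On that event, $\ell'(\delta d+\zeta-v)\ge1/C$ and $\psi(\delta d+\zeta-v)\ge\psi(\delta d)/C$.

*Effect of the preliminary estimates.* Let $\tilde\Psi$ be the expectation of $\psi(X-\tilde\tau)$ in the fitted model. We claim that
$$|\tilde\Psi-\Psi(0)|\le CM^2\sqrt{I/N}.\tag{4.8}$$
For independent Bernoulli variables $Y_j$ with means $p_j$, define
$$\Gamma(x,p)=E\psi(A),\qquad A=x+\frac1n\sum_j(Y_j-p_j).$$
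By (4.6), $\Gamma\le C\psi(x)$ and $|\partial_x\Gamma|\le C\psi(x)^2$. With $A_j=A-Y_j/n$,
$$\partial_{p_j}\Gamma=E\{\psi(A_j+1/n)-\psi(A_j)-\psi'(A)/n\}.$$
The first-order terms cancel. Since $1/n\le Ct^2$ and $t\le2$, the mean value theorem and (4.6) give
$$|\partial_{p_j}\Gamma|\le\frac{C\psi(x)}{n^2t^2}\le\frac{C\psi(x)}n .$$

Let $G(d)=\Gamma(\delta d,(g_j+\delta_jd)_j)$, so that $\Psi(0)=E_FG$ and $\tilde\Psi=E_{\tilde F}\tilde G$. Integrate the derivative bounds along the segment from the true to the fitted item parameters. This gives
$$|\tilde G(d)-G(d)|\le C\Delta\Big\{\frac d{(d+t)^2}+\frac1{d+t}\Big\}\le\frac{C\Delta}{d+t},$$
so $E_F|\tilde G-G|\le C\Delta\sqrt I$. Since $\tilde G(d)\le C/(d+t)$, the Cauchy–Schwarz inequality and (4.5) give
$$|E_{\tilde F}\tilde G-E_F\tilde G|\le CH(F,\tilde F)\big(\sqrt I+\sqrt{\tilde I}\big)\le C\Delta M\sqrt I .$$
This proves (4.8). The constants in (4.7) and (4.8) do not depend on $L$.

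*The estimator.* As a function of $s$, the average of $\psi(X-s)$ over the second half-sample is continuous and increases strictly from $0$ to $1/t$. Let $\hat\tau$ be the point where it equals $\tilde\Psi$.

Take $\kappa\ge1$, $L=9\kappa^2$ and $v=\kappa/\sqrt{NI}$. By (4.4), $v\le t$. By (4.7) and (4.8),
$$\min\{\Psi(v)-\tilde\Psi,\ \tilde\Psi-\Psi(-v)\}\ge(\kappa/C-CM^2)\sqrt{I/N}.$$
The two sample averages at $s=\tau\pm v$ have standard deviations at most $C\sqrt{I/N}$. For $\kappa$ large in terms of $\gamma$, Chebyshev's inequality gives $|\hat\tau-\tau|\le v$ with conditional probability at least $1-\gamma/2$. ∎

### 4.4 Step 3: Pinning Items and the Remaining Parameters

We regress the responses on the subscores, using the items $j_1,\dots,j_K$ as instruments. This device goes back to Madansky (1964) and, for products of latent variables, to Bollen (1995).

In this step, $O_P(b)$ denotes a quantity bounded by $C_\gamma b$ outside an event of probability at most $\gamma$, for $N\ge C_\gamma$. The number of such events depends only on $K$, so a union bound and a change of $\gamma$ suffice at the end.

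*The regression.* Let $\mathbf v(\mathbf x)=(\prod_{k\in S}x_k)_{S\subseteq\{1,\dots,K\}}$. Each $d_k$ is an affine function of $x_k$, so $\theta_j(\mathbf d)=\beta_j^T\mathbf v(\mathbf x)$ with $\|\beta_j\|\le C$. Put $\mathbf V=\mathbf v(Y_{j_1},\dots,Y_{j_K})$. Given $\mathbf d$, the $K$ instruments and $K$ subscores are independent. Hence
$$\mathbf A:=E\{\mathbf V\mathbf v(\mathbf X)^T\}=\mathbf B_1\,E\{\mathbf v(\mathbf d)\mathbf v(\mathbf d)^T\}\,\mathbf B_2^T,$$
where $\mathbf B_1$ and $\mathbf B_2$ are triangular, with bounded entries and diagonal entries at least $\eta^K$. As in Wu et al. (2026, Section 4.4), the middle factor is the Gram matrix of linearly independent functions and is positive definite. By compactness of the range of $(\boldsymbol\mu,\Sigma)$, we have $\|\mathbf A^{-1}\|\le C$.

Let $\mathbb E_N$ denote the sample average and $\hat{\mathbf A}=\mathbb E_N\{\mathbf V\mathbf v(\mathbf X)^T\}$. With probability tending uniformly to one, $\hat{\mathbf A}$ is invertible and $\|\hat{\mathbf A}^{-1}\|\le C$. For each item $j$ other than the instruments, set $\hat\beta_j=\hat{\mathbf A}^{-1}\mathbb E_N(\mathbf VY_j)$. Then $\hat\beta_j-\beta_j=\hat{\mathbf A}^{-1}\mathbb E_N(\mathbf V\varepsilon_j)$, where
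$$\varepsilon_j=\{Y_j-\theta_j(\mathbf d)\}-\beta_j^T\{\mathbf v(\mathbf X)-\mathbf v(\mathbf x)\}.$$
Given $\mathbf d$, $\varepsilon_j$ has mean zero and is independent of $\mathbf V$. Moreover, $E\|\mathbf v(\mathbf X)-\mathbf v(\mathbf x)\|^2\le C/J$. For any fixed weights $\omega_j$ on these items, it follows that
$$E\Big(\sum_j\omega_j\varepsilon_j\Big)^2\le C\|\omega\|^2+C\|\omega\|_1^2/J\le C\|\omega\|^2.$$
Therefore
$$\sum_j\omega_j(\hat\beta_j-\beta_j)=O_P\big(\|\omega\|/\sqrt N\big).\tag{4.9}$$

*Pinned endpoints.* Suppose $m_{ke}\ge1$. At least $m_{ke}/2^K$ of the items that pin $(k,e)$ share one set $S$ of required attributes, with $k\in S$ and $|S|\ge2$. The average $\bar\beta$ of their coefficient vectors satisfies
$$\bar\beta^T\mathbf v(\mathbf x)=\text{constant}+\bar\beta_S\prod_{l\in S}(x_l-\tau_{le}),\qquad|\bar\beta_S|\ge\eta .$$
Since $S\setminus\{k\}$ is nonempty,
$$\tau_{ke}=-\bar\beta_{S\setminus\{k\}}/\bar\beta_S .\tag{4.10}$$
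By (4.9), substituting the $\hat\beta_j$ estimates $\tau_{ke}$ with error $O_P((Nm_{ke})^{-1/2})$.

Use this estimate when $m_{ke}\ge\tilde I$, and the estimate of Lemma 3 otherwise. After truncation to $[0,1]$, the resulting estimators satisfy
$$\hat\tau_{ke}-\tau_{ke}=O_P(r_{ke})\quad\text{for every endpoint}.\tag{4.11}$$

*Assembly.* For the instruments, use the estimates from Step 1. For all other items, put
$$\hat\theta_{j,\boldsymbol\alpha}=\hat\beta_j^T\mathbf v(\hat\tau_{1\alpha_1},\dots,\hat\tau_{K\alpha_K}).$$
Define $\hat u_{ke}=(-1)^e(\hat\tau_{ke}-\tau_{ke})/(\tau_{k1}-\tau_{k0})$, which is $O_P(r_{ke})$. Replacing $\hat\beta_j$ by $\beta_j$ in the last display gives exactly $\theta^{\hat u}_{j,\boldsymbol\alpha}$. The vector $\mathbf v(\cdot)$ there is bounded and does not depend on $j$, so (4.9) applies to each of the $2^K$ columns of $w$. On the $K$ instruments, the entries of $\widehat\Theta-\Theta^{\hat u}$ are $O_P(N^{-1/2})$ by (4.1) and (4.3). Hence
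$$\langle w,\widehat\Theta-\Theta\rangle=\langle w,\Theta^{\hat u}-\Theta\rangle+O_P\big(\|w\|/\sqrt N\big).$$
Together with (4.2), this proves Theorem 1(i).

**Remark.** At the population level, Steps 1 and 3 recover $\Theta$, $\boldsymbol\mu$ and the $\sigma_k$ whenever each attribute has four pure items. The moment $E(d_kd_l)$ is then known. It determines $\Sigma_{kl}$, because its derivative in $\Sigma_{kl}$ is $E\{\phi(z_k)\phi(z_l)\}>0$. Such models are thus globally identifiable, which restores case (i) of Theorem 1 in Wu et al. (2026).

### 4.5 Step 4: The Lower Bound

Fix $(\boldsymbol\mu,\Sigma)$ in the range allowed by $\Omega_\eta$. Write $P_\Theta$ for the law of one response vector.

**Lemma 4.** *Let $\Theta$ be any array with entries in $[\eta,1-\eta]$. If $u_{ke}=\epsilon\in[0,1/2]$ and the other coordinates of $u$ vanish, then*
$$H^2(P_\Theta,P_{\Theta^u})\le2/N+C\epsilon^2I_{ke}(t_{ke}).$$

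*Proof.* By reflecting $d_k$, we may take $e=0$. Write $t=t_{k0}$ and $I=I_{k0}(t)$, and let $f$ be the density of $\mathbf d$. Choose a smooth function $\chi(d_k)\in[0,1]$ that is $0$ for $d_k\le t/4$ and $1$ for $d_k\ge t/2$, with $|\chi'|\le8/t$. Split $f=(1-\chi^2)f+\chi^2f$. By (H1), it suffices to bound the contributions of the two parts separately.

*Subjects near the endpoint.* Compare the two response laws at the same $\mathbf d$. By (H1) and (H2), the first part contributes at most
$$P(d_k\le t/2)\min(2,CJ\epsilon^2).$$
If $\xi_{k0}(1/N)\ge J^{-1/2}$, then $t/2\le\xi_{k0}(1/N)$, and this is at most $2/N$. Otherwise $J\le4/t^2$, and it is at most $C\epsilon^2I$.

*The other subjects.* Keep the items fixed and move the scores. By (H1), the second part contributes at most the squared Hellinger distance between $\chi^2f$ and its image under $T_u$. In the coordinate $y=-\log(1-d_k)$, the map $T_u$ is a translation by $s=-\log(1-\epsilon)\le2\epsilon$. In this coordinate the square root of the density is $\rho=\chi\sqrt{(1-d_k)f}$, which extends smoothly by zero to $y\le0$. The contribution is therefore at most $s^2\int(\partial_y\rho)^2$. We have
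$$\partial_y\rho=\sqrt{(1-d_k)f}\,\Big[(1-d_k)\chi'+\tfrac12\chi\{(1-d_k)\partial_{d_k}\log f-1\}\Big],$$
$$\partial_{d_k}\log f=\frac{z_k-\{\Sigma^{-1}(\mathbf z-\boldsymbol\mu)\}_k}{\phi(z_k)}.$$
Given $z_k$, the last numerator has second moment at most $C(1+z_k^2)$. Also, $|\chi'|\le4/d_k$. By (3.1),
$$\int(\partial_y\rho)^2\le C\,E\big(d_k^{-2};\,d_k\ge t/4\big)\le CI .\qquad∎$$

*Proof of Theorem 1(ii).* Let $u\in B$. The array $\Theta^u$ is obtained from $\Theta$ by $2K$ single-endpoint moves, of sizes $u_{k0}$ and then $u_{k1}/(1-u_{k0})$. For large $N$, each size is at most $2r_{ke}\le1/2$, and all intermediate arrays have entries in $[\eta,1-\eta]$. Lemma 4 and the triangle inequality give $H(P_\Theta,P_{\Theta^u})\le C/\sqrt N$. Lemma 1 gives $\|\Theta^u-\Pi\Theta^u\|\le C/\sqrt N$.

Assume $w\ne0$. If the second term of $R_\vartheta(w)$ is the larger, take a maximizer $u$ and put $\Theta'=\Pi\Theta^u$. Since $w\in\mathcal L$, we have $\langle w,\Theta'\rangle=\langle w,\Theta^u\rangle$. Otherwise take $u=0$ and $\Theta'=\Theta+w/(\|w\|\sqrt N)$.

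In both cases, $\Theta'\in\mathcal L$ and $\|\Theta'-\Theta\|_\infty\le C/\sqrt N$, so $\vartheta'\in\Omega_{\eta/2}$ for large $N$. Using (H2), we obtain
$$H^2(P_\Theta,P_{\Theta'})\le C/N,\qquad|\langle w,\Theta'-\Theta\rangle|\ge R_\vartheta(w)/2.\tag{4.12}$$
The bound on the estimation error now follows from (H3).

It remains to compare the two rates. We have $\|\Theta'-\Theta^u\|\le C/\sqrt N$. For $v\in B$, rescaling by $v$ is a linear map on arrays with norm at most $C$, and $(\Theta^u)^v=\Theta^{u'}$ for some $u'\in2B$. Hence (4.2) gives $R_{\vartheta'}(w)\le CR_\vartheta(w)$. ∎

### 4.6 The Fisher Information

Theorem 1 yields a quantitative form of the Jacobian criterion. Let $\mathcal F$ be the Fisher information of one subject for all the parameters. For a parameter direction $h$, let $h_\Theta\in\mathcal L$ be its item component. The Cramér–Rao bound for $\langle w,\Theta\rangle$ is
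$$\mathcal V(w)=\sup\{\langle w,h_\Theta\rangle^2:\ h^T\mathcal Fh\le1\}.$$
Define
$$W_{ke}=m_{ke}+E\,(D_{ke}+J^{-1/2})^{-2},\qquad\dot\Theta_{ke}=\partial\Theta^u/\partial u_{ke}\big|_{u=0}.$$

**Theorem 2.** *Assume (D), and let $\vartheta\in\Omega_\eta$. For all $w\in\mathcal L$,*
$$\mathcal V(w)\asymp\|w\|^2+\sum_{k,e}\frac{\langle w,\dot\Theta_{ke}\rangle^2}{W_{ke}} .\tag{4.13}$$
*The $2K$ largest eigenvalues of the quadratic form $\mathcal V$ are comparable, after reordering, to the numbers $J/W_{ke}$. All its other eigenvalues are comparable to $1$.*

*Proof.* Fix $J$ and let $N\to\infty$. Then $\sqrt N\,r_{ke}\to W_{ke}^{-1/2}$. So $\sqrt NR_\vartheta(w)$ tends to a limit $R_\infty$ whose square is comparable to the right side of (4.13). The response probabilities are positive and smooth in $\vartheta$. Thus, whenever $h_N\to h$,
$$NH^2(P_\vartheta,P_{\vartheta+h_N/\sqrt N})\to h^T\mathcal Fh/4 .$$

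For the alternatives in (4.12), $h_N=\sqrt N(\vartheta'-\vartheta)$ is bounded. A subsequential limit satisfies $h^T\mathcal Fh\le C$ and $|\langle w,h_\Theta\rangle|\ge R_\infty/2$. Hence $\mathcal V(w)\ge R_\infty^2/C$.

Conversely, let $h^T\mathcal Fh\le1$. The laws of the sample at $\vartheta$ and $\vartheta+h/\sqrt N$ have total variation distance at most $\sqrt{NH^2}\le1/2+o(1)$. Apply Theorem 1(i) on $\Omega_{\eta/2}$ with $\gamma=1/8$. For large $N$, the events on which the estimator is accurate for the two parameters must intersect. It follows that
$$|\langle w,h_\Theta\rangle|\le C\sqrt N\{R_\vartheta(w)+R_{\vartheta+h/\sqrt N}(w)\}\to2CR_\infty .$$
This proves (4.13).

For a pure item $j$ of attribute $k$ and a profile with $\alpha_k=e$, the $(j,\boldsymbol\alpha)$ entry of $\Pi\dot\Theta_{ke}$ is $\pm\delta_j$. The same entry vanishes for all other endpoints. By (D) and the boundedness of all entries, $\|\sum s_{ke}\Pi\dot\Theta_{ke}\|^2\asymp J\|s\|^2$ for $s\in\mathbb R^{2K}$. The eigenvalue statement follows from (4.13), the min-max principle and $W_{ke}\le2J$. ∎

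## 5 Applications

### 5.1 A Threshold at Copula Variance One Half

In this subsection the copula is fixed, and constants may depend on it. The distance $D=D_{ke}$ has the law of $\Phi(\mu+\sigma Z)$, with $\mu=(-1)^e\mu_k$ and $\sigma=\sigma_k$.

**Proposition 2.** *As $t\downarrow0$, with $s=-\Phi^{-1}(t)$,*
$$I_{ke}(t)\asymp\begin{cases}1,&\sigma^2<1/2,\\[2pt] \int_0^s(1+y)^2e^{-2\mu y}\,dy,&\sigma^2=1/2,\\[2pt] t^{-2}P(D\le t)=t^{1/\sigma^2-2+o(1)},&\sigma^2>1/2.\end{cases}$$
*In particular, $I_{ke}$ is bounded exactly when $\sigma^2<1/2$, or when $\sigma^2=1/2$ and $\mu>0$.*

*Proof.* Put $a(y)=y^2-(y+\mu)^2/(2\sigma^2)$. Split the expectation at $D=t$ and $D=1/2$, and use $\Phi(-y)\asymp\phi(y)/(1+y)$ for $y\ge0$. This gives
$$I_{ke}(t)\asymp1+t^{-2}P(D\le t)+\int_0^s(1+y)^2e^{a(y)}dy,\qquad t^{-2}P(D\le t)\asymp se^{a(s)}.$$
If $\sigma^2<1/2$, all terms are bounded. If $\sigma^2=1/2$, then $a(y)=-2\mu y-\mu^2$, and the integral bounds the other terms up to a constant. If $\sigma^2>1/2$, then $a'(s)\asymp s$, and the integral is of order $se^{a(s)}$ by l'Hôpital's rule. Finally, $s^2\sim2\log(1/t)$. ∎

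Since $\xi_{ke}(1/N)=N^{-\sigma^2+o(1)}$, we obtain the following orders as $N,J\to\infty$.

| Copula margin | Information $W_{ke}$ | Rate $r_{ke}$ when $m_{ke}=0$ |
|---|---|---|
| $\sigma^2<1/2$ | $m_{ke}+1$ | $N^{-1/2}$ |
| $\sigma^2=1/2,\ \mu=0$ | $m_{ke}+(\log J)^{3/2}$ | $N^{-1/2}\{\log\min(N,J)\}^{-3/4}$ |
| $\sigma^2>1/2$ | $m_{ke}+J^{1-1/(2\sigma^2)+o(1)}$ | $N^{-1/2}J^{-1/2+1/(4\sigma^2)+o(1)}+N^{-\sigma^2+o(1)}$ |
| uniform ($\sigma=1,\ \mu=0$) | $m_{ke}+\sqrt J$ | $N^{-1/2}J^{-1/4}+N^{-1}$ |

Below the threshold, the Gaussian copula is worth only a bounded number of pinning items, however long the test. For uniform scores it is worth about $\sqrt J$ of them. Correlations between attributes affect only the constants.

### 5.2 Guessing, Slipping and Individual Scores

We call a rate minimax if upper and lower bounds of that order hold as in Theorem 1.

**Corollary 1.** *Under (D), the minimax rates for the mean guessing probability $J^{-1}\sum_j\theta_{j,\mathbf 0}$ and the mean slipping probability $J^{-1}\sum_j(1-\theta_{j,\mathbf 1})$ are $\max_kr_{k0}$ and $\max_kr_{k1}$, respectively.*

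*Proof.* Let $w^0$ have entries $1/J$ in column $\mathbf 0$ and zeros elsewhere, and put $w=\Pi w^0$. Since $\mathcal L$ contains the constant arrays, $\|w\|\asymp J^{-1/2}$. Let $\bar\theta=J^{-1}\sum_j\theta_j$. For $u\in B$, Lemma 1 gives
$$\langle w,\Theta^u-\Theta\rangle=\bar\theta(u_{10},\dots,u_{K0})-\bar\theta(\mathbf 0)+O\big((NJ)^{-1/2}\big).$$
By (D), the partial derivatives of $\bar\theta$ on the cube lie in $[\eta^2,1]$. With (4.1), this gives $R_\vartheta(w)\asymp\max_kr_{k0}$. The argument for slipping is the same. ∎

Consider a PM-DINA test satisfying (D) in which each attribute also appears in a number of non-pure items proportional to $J$. Mean guessing is then estimable at rate $(NJ)^{-1/2}$. If a single attribute has $\sigma_k^2<1/2$, mean slipping is estimable only at rate $N^{-1/2}$, which is also the rate for one item.

**Corollary 2.** *Assume (D), and let a further subject with an arbitrary unknown $\mathbf d^*\in[0,1]^K$ take the test. The minimax rate for $d_k^*$ is*
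$$J^{-1/2}+r_{k0}+r_{k1}.$$
*This is of order $J^{-1/2}$ if $N\min_eW_{ke}\ge2J$, and only if $N\min_eW_{ke}/J$ is bounded away from zero.*

*Proof.* Let $X_k^*$ be the subject's subscore. By (4.11), the estimator $(X_k^*-\hat\tau_{k0})/(\hat\tau_{k1}-\hat\tau_{k0})$ attains the rate.

For the lower bound, let $u$ have the single nonzero coordinate $u_{ke}=r_{ke}$, and take $d_k^*=e$. Compare items $\Pi\Theta^u$ and scores $\mathbf d^*$ with items $\Theta$ and scores $T_u\mathbf d^*$. The targets differ by $r_{ke}$. By Step 4 and (H2), the two laws of each of the $N+1$ response vectors satisfy $H^2\le C/N$, so the two-point bound applies. Changing $d_k^*$ by a small multiple of $J^{-1/2}$, with the items fixed, gives the remaining term.

For the last assertion, necessity follows from $r_{ke}\ge(NW_{ke})^{-1/2}$. Splitting the expectation at $\xi_{ke}(1/N)$ gives $I_{ke}(J^{-1/2})\le J/N+4I_{ke}(t_{ke})$. Hence $NW_{ke}\le J+4/r_{ke}^2$, which gives sufficiency. ∎

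Without pinning items, the calibration sample needed to reach the scoring rate $J^{-1/2}$ is thus of order $J$ below the threshold and $J^{1/(2\sigma_k^2)+o(1)}$ above it. If a fixed share of the items pins each end of the attribute, a bounded sample suffices.

### 5.3 Examples of Real $Q$-Matrices

The ECPE $Q$-matrix, reproduced by Wu et al. (2026), has 28 items. Its morphosyntactic, cohesive and lexical attributes have 5, 4 and 10 pure items, so (D) holds for $\eta\le1/7$. Under PM-DINA, their lower endpoints are pinned by 8, 2 and 8 items, and no upper endpoint is pinned. Under the saturated or additive model, none of the six endpoints is pinned. In all three models, the location of full mastery rests on the distributional assumption.

The fraction subtraction $Q$-matrix has only three pure items. It fails (D), so only our lower bound applies to it.

## 6 Discussion

Up to constants, the cost of not observing the mastery scores is the cost of locating $2K$ endpoints. Conjunctive items locate lower endpoints, disjunctive items locate upper endpoints, and the tails of the copula contribute to both. These sources differ in robustness. Formula (4.10) holds for any latent distribution with a nonsingular Gram matrix, whereas Step 2 relies on the copula being correct. This favors including both kinds of item when the subject matter allows it.

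The results have several limitations. We determine orders but not optimal constants, so the formulas are not standard errors for a short test. The estimator is tuned to a confidence level, and we have not shown that maximum likelihood or the usual Bayesian procedure attains the same rates when $J$ grows with $N$. Response probabilities are kept away from 0 and 1. Finally, the upper bound requires a fixed share of pure items. Which designs with few pure items attain the lower bound remains open.

## References

Bollen, K. A. (1995). Structural equation models that are nonlinear in latent variables: A least-squares estimator. *Sociological Methodology*, 25, 223–251.

Cárdenas-Hurtado, C., et al. (2025). A generalized additive partial-mastery cognitive diagnosis model. Preprint.

Chen, L. and Gu, Y. (2024). A spectral method for identifiable grade of membership analysis with binary responses. *Psychometrika*, 89, 626–657.

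Cui, C. and Xu, G. (2026). Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.

de la Torre, J. (2011). The generalized DINA model framework. *Psychometrika*, 76, 179–199.

Gupta, S., Lee, J. C. H., Price, E. and Valiant, P. (2022). Finite-sample maximum likelihood estimation of location. *Advances in Neural Information Processing Systems*, 35.

Hall, P. (1982). On estimating the endpoint of a distribution. *Annals of Statistics*, 10, 556–568.

Hall, P. and Simar, L. (2002). Estimating a changepoint, boundary, or frontier in the presence of observation error. *Journal of the American Statistical Association*, 97, 523–534.

Junker, B. W. and Sijtsma, K. (2001). Cognitive assessment models with few assumptions, and connections with nonparametric item response theory. *Applied Psychological Measurement*, 25, 258–272.

Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience.

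Leng, X., Peng, L., Wang, X. and Zhou, C. (2019). Endpoint estimation for observations with normal measurement errors. *Extremes*, 22, 71–96.

Madansky, A. (1964). Instrumental variables in factor analysis. *Psychometrika*, 29, 105–113.

Nguyen, X. (2015). Posterior contraction of the population polytope in finite admixture models. *Bernoulli*, 21, 618–646.

Shang, Z., Erosheva, E. A. and Xu, G. (2021). Partial-mastery cognitive diagnosis models. *Annals of Applied Statistics*, 15, 1529–1555.

Smith, R. L. (1985). Maximum likelihood estimation in a class of nonregular cases. *Biometrika*, 72, 67–90.

Templin, J. L. and Henson, R. A. (2006). Measurement of psychological disorders using cognitive diagnosis models. *Psychological Methods*, 11, 287–305.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Wu, J., Martinková, P. and Erosheva, E. (2026). Identifiability of partial-mastery cognitive diagnostic models. arXiv:2607.16593.

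Xu, G. (2017). Identifiability of restricted latent class models with binary responses. *Annals of Statistics*, 45, 675–707.
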